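# Instance-optimal betting confidence sets for bounded means in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Ramdas showed that a betting confidence interval for a mean in $[0,1]$ matches an information-theoretic lower bound, up to a factor of two and a term logarithmic in the sample size. They asked whether this gap can be closed, and whether betting can match their lower bound for vector-valued data. We answer both questions for fixed sample sizes. Our benchmark is the *oracle width*: the smallest expected diameter that any valid confidence set has at the true distribution. Let $d$ be the dimension, $1-\alpha$ the confidence level, and $L=\log(1/\alpha)$. **(i)** We determine the oracle width up to universal constants, for every bounded distribution, sample size and dimension. **(ii)** We give one explicit betting set whose expected diameter is always within a factor $1+O(\psi(d/L))$ of the oracle width, where $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=x^{1/4}$ for $x\ge1$. **(iii)** We prove that, for all $d\ge1$ and all $\alpha$ below a universal constant, no method improves the order of $\psi$. On $[0,1]$, the best possible factor is therefore $1+\Theta(\log L/L)$.

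## 1 Introduction

This paper asks how closely a single confidence set for a bounded mean can approach the best width attainable at each individual distribution. Let $\mathcal X\subset\mathbb R^d$ be a compact convex set with nonempty interior and Euclidean diameter $D$. We observe $X_1,\dots,X_n$, drawn i.i.d. from a distribution $P\in\mathcal P(\mathcal X)$ with mean $\mu=\mu_P$ and covariance $\Sigma$. Throughout,
$$0<\alpha\le 1/4,\qquad L=\log(1/\alpha).$$
The letters $c$ and $K$ denote positive universal constants, which may change between occurrences.

A possibly randomized set $C=C(X_1,\dots,X_n)$ is *valid* if $\mathbb P_Q(\mu_Q\in C)\ge1-\alpha$ for every $Q\in\mathcal P(\mathcal X)$. Its *width* $|C|$ is its diameter, Euclidean unless stated otherwise. We assume that $|C|$ is measurable and that $\mathbf 1\{m\in C\}$ is jointly measurable. Following Pratt (1961), define the oracle width, and with it the best competitive ratio:
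$$w^*(n,P,\alpha)=\inf_{C\text{ valid}}\mathbb E_P|C|,\qquad \mathcal R_n=\inf_{C\text{ valid}}\ \sup_{P\in\mathcal P(\mathcal X)}\frac{\mathbb E_P|C|}{w^*(n,P,\alpha)}.$$
The set in the first infimum may be designed with knowledge of $P$. Hence $w^*$ is the largest lower bound on expected width that applies to all methods.

For $\mathcal X=[0,1]$, Shekhar and Ramdas (2023, Proposition 4.3 and Theorem 4.6) compared the betting interval of Waudby-Smith and Ramdas (2024) with a lower bound. Their lower bound applies to deterministic envelopes of the width. It is an inverse information projection evaluated at about $L/n$. Their upper bound is twice the same function, evaluated at $(1+9/\sigma^2)\log(3n^2/\alpha)/n$, where $\sigma^2$ is the variance. It holds once $n$ exceeds a threshold depending on $P$. For fixed $P$ and $\alpha$, the ratio of the two bounds grows like $\sqrt{\log n}$. They left open how to close this gap, and how to match the multivariate version of their lower bound.

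The univariate theory has since advanced. Ming et al. (2026a) removed the $\log n$ term from the rejection threshold. Deep, Bassamboo and Juneja (2025) found the optimal limiting width when $L/n$ converges. Martinez-Taboada and Ramdas (2026) attained the limiting Gaussian width by betting. The interval of Gaffke (2005), recently proved valid by Vlassis and Thomas, was shown by Ming et al. (2026b) to be first-order efficient in the Gaussian, moderate-deviation and large-deviation regimes. These optimality results are limit theorems for a fixed distribution. They do not bound the ratio to $w^*$ uniformly in $n$ and $P$.

For vectors, valid sets were constructed by Chugg, Wang and Ramdas (2023), Ryu and Wornell (2024), and Martinez-Taboada and Ramdas (2024). Su (2027) studies the minimax excess width of simultaneous intervals over a Gaussian benchmark. We know of no multivariate result that compares a method with the oracle at every distribution.

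**Overview of results.** Define
$$\psi(x)=\begin{cases}x\log(e/x),&0<x\le1,\\ x^{1/4},&x\ge1.\end{cases}$$
Our main result, Theorem 4.2, gives a valid betting set $C_n^{\rm bet}$ with
$$\mathbb E_P|C_n^{\rm bet}|\le\bigl(1+K\psi(d/L)\bigr)\,w^*(n,P,\alpha)\qquad\text{for all }\mathcal X,\ n,\ P,\ \alpha.$$
There is no lower limit on the sample size or on the variance. Theorem 4.1 is the converse: for every $\mathcal X$ and every $\alpha$ below a universal constant,
$$\liminf_{n\to\infty}\mathcal R_n\ge1+c\,\psi(d/L).$$
Thus one method can be optimal up to a constant at every instance exactly when $d=O(L)$. It can be optimal up to a factor $1+o(1)$ exactly when $d=o(L)$. Both theorems use Theorem 3.1, which identifies the oracle width itself:
$$w^*(n,P,\alpha)\asymp\min\Bigl\{D,\ \sqrt{\frac{L\|\Sigma\|}{n}}+\frac{DL}{n}+\frac{(L\operatorname{tr}\Sigma^2)^{1/4}}{\sqrt n}\Bigr\}.$$
The last term is missing from the multivariate lower bound of Shekhar and Ramdas.

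**Outline of the paper.** Section 2 defines the betting set. Section 3 characterizes the oracle width, and Section 4 determines the competitive ratio. Section 5 discusses limitations, and Section 6 concludes. Each theorem is followed by a proof outline, and complete proofs are in the appendices.

## 2 Preliminaries

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\widehat P_n$ for the empirical distribution, and $\widehat\mu,\widehat\Sigma$ for its mean and covariance. For $u\in\mathbb R^d$ and $S\subset\mathbb R^d$, let
$$\operatorname{wd}_u(S)=\sup_{x,x'\in S}\langle u,x-x'\rangle,\qquad D_u=\operatorname{wd}_u(\mathcal X),\qquad \sigma_u^2=u^\top\Sigma u.$$
In any norm, $|S|$ is the supremum of $\operatorname{wd}_u(S)$ over the dual unit ball.

### 2.1 Information projections

Let $\mathrm{KL}_{\inf}(P,m)=\min\{\mathrm{KL}(P,Q):Q\in\mathcal P(\mathcal X),\ \mu_Q=m\}$. Its sublevel sets
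$$M(P,\tau)=\{m\in\mathcal X:\mathrm{KL}_{\inf}(P,m)\le\tau\}$$
are compact and convex. The following elementary lemma controls their size.

**Lemma 2.1.**

(a) Let $P,Q$ be probability measures on any common space, and let $h$ take values in an interval of length $b$. If $\mathrm{KL}(P,Q)\le\tau$, then $\mathbb E_Qh-\mathbb E_Ph\le\sqrt{2\tau\operatorname{Var}_Ph}+b\tau$.

(b) If $0<\tau\le1$, then $\operatorname{wd}_u(M(P,\tau))\ge(\sqrt\tau\sigma_u+\tau D_u)/5$.

(c) If $0<\tau\le\tau'$, then $\operatorname{wd}_u(M(P,\tau'))\le(\tau'/\tau)\operatorname{wd}_u(M(P,\tau))$.

A bet against the hypothesis $\mu=m$ is a vector $\lambda$ in
$$\Lambda_m=\{\lambda:1+\langle\lambda,x-m\rangle\ge0\text{ for all }x\in\mathcal X\}.$$
The next lemma is the vector form of the duality of Honda and Takemura (2010). Larsson, Ramdas and Ruf (2025) give a general theory of such projections.

**Lemma 2.2.** For $P\in\mathcal P(\mathcal X)$ and $m$ in the interior of $\mathcal X$,
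$$\mathrm{KL}_{\inf}(P,m)=\max_{\lambda\in\Lambda_m}\mathbb E_P\log(1+\langle\lambda,X-m\rangle).$$
If $f(x)=1+\langle\lambda,x-m\rangle$ attains the maximum, then $f>0$ $P$-almost surely, and some $Q\in\mathcal P(\mathcal X)$ with mean $m$ satisfies $dQ\ge dP/f$.

### 2.2 The betting confidence set

Write $B_n(s)=M(\widehat P_n,s/n)$. By Lemma 2.2, an interior point $m$ lies in $B_n(s)$ exactly when no constant bet against it has wealth $\prod_i(1+\langle\lambda,X_i-m\rangle)$ above $e^s$. Orabona and Jun (2024) use sets of this form, with a threshold obtained from a regret bound. Our threshold does not depend on $n$.

**Definition 2.3 (Betting set).** With $\epsilon=\min\{1/2,d/L\}$ and $\ell=\log(6/\alpha)$, put
$$t=\frac{(1+\epsilon)\log(2/\alpha)+d\log(2e/\epsilon)}{(1-\epsilon)^2},\qquad \widehat r=4\sqrt{\frac{\operatorname{tr}\widehat\Sigma}{n}}+\sqrt{\frac{8\ell\|\widehat\Sigma\|}{n}}+\frac{19D\ell}{n},$$
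and define $C_n^{\rm bet}=B_n(t)\cap\{m:\|m-\widehat\mu\|\le\widehat r\}$.

The second set is an empirical Bernstein ball of a standard kind. Our analysis needs it only when $d>L$.

**Proposition 2.4.** Each of the two sets in this intersection misses $\mu$ with probability at most $\alpha/2$. Hence $C_n^{\rm bet}$ is valid.

The results of this section are proved in Appendix B.

## 3 The oracle width

We first determine what can be achieved with knowledge of $P$.

**Theorem 3.1.** Let
$$\omega=\frac{(L\operatorname{tr}\Sigma^2)^{1/4}}{\sqrt n},\qquad \overline w=\min\Bigl\{D,\ \sqrt{\frac{L\|\Sigma\|}{n}}+\frac{DL}{n}+\omega\Bigr\}.$$
For all $\mathcal X$, $n\ge1$, $P\in\mathcal P(\mathcal X)$ and $\alpha\le1/4$, we have $c\,\overline w\le w^*(n,P,\alpha)\le K\overline w$.

**Remark 3.2.** The multivariate lower bound of Shekhar and Ramdas (2023, Proposition 6.1) is the radius about $\mu$ of $M(P,\tau)$, for a value $\tau\asymp L/n$. By Lemma 2.1, it has the order of $\overline w$ with $\omega$ deleted. It is therefore sharp up to constants whenever $d\le L$. For isotropic $P$, $d\gg L$ and large $n$, even the oracle misses it by a factor of order $(d/L)^{1/4}$.

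**Remark 3.3.** Fourth-root terms are familiar from Gaussian confidence balls (Li, 1989; Baraud, 2004; Cai and Low, 2006). The closest result we know is that of Blanchard and Fermanian (2021). They bound the separation rates of mean tests in terms of $\|\Sigma\|$ and $\operatorname{tr}\Sigma^2$, with lower bounds for Gaussian data. The lower bound in Theorem 3.1 holds at every bounded distribution, including when $d\gg n$.

*Proof outline of Theorem 3.1.* A two-point argument gives the first two terms of the lower bound. For the third, we perturb $P$ in a random Gaussian direction. The usual second-moment method controls the divergence of the resulting mixture from $P^n$, but the factor $L^{1/4}$ requires the opposite divergence. Lemma C.2 bounds the latter by a second-moment quantity. For the upper bound, the oracle centers a ball at $\mu_P$ and obtains its radius from a split-sample estimate of the squared distance to the true mean. Appendix C has the details. ∎

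## 4 Non-asymptotic analysis of the betting set

We now turn to the cost of not knowing $P$. We begin with a limit that applies to all methods, and then show that the betting set attains it.

### 4.1 Lower bound on any competitive ratio

**Theorem 4.1.** There are universal constants $c,\alpha_0>0$ such that, for every $d\ge1$, every $\mathcal X$ and every $\alpha\le\alpha_0$,
$$\liminf_{n\to\infty}\mathcal R_n\ge1+c\,\psi(d/L).$$

*Proof outline of Theorem 4.1.* For $d\ge2$ we use nearly isotropic distributions. A method that does not know the mean must pay a $\chi^2_d$ quantile, whereas the oracle can test each candidate in a single direction. For $d=1$ this comparison gives an excess of order only $1/L$. There we use three-point distributions with two rare values. A single null distribution is then least favorable for polynomially many (in $L$) distinguishable alternatives, which must share its error budget. Appendix D has the details. ∎

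### 4.2 Width achieved by the betting set

**Theorem 4.2.** For all $\mathcal X$, $n\ge1$, $P\in\mathcal P(\mathcal X)$ and $\alpha\le1/4$,
$$\mathbb E_P|C_n^{\rm bet}|\le\bigl(1+K\psi(d/L)\bigr)\,w^*(n,P,\alpha).$$
More precisely, the following two bounds hold.

(a) If $d\le L$, then $\mathbb E_P|B_n(t)|\le(1+K\psi(d/L))\,w^*(n,P,\alpha)$, with widths on both sides measured in an arbitrary norm.

(b) Let $d_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\le d$, with $d_{\rm eff}=0$ if $\Sigma=0$. In the Euclidean norm,
$$\mathbb E_P|C_n^{\rm bet}|\le K\max\{1,(d_{\rm eff}/L)^{1/4}\}\,w^*(n,P,\alpha).$$

**Remark 4.3.** On $[0,1]$ the factor is $1+K\log(eL)/L$. Compared with Theorem 4.6 of Shekhar and Ramdas, this removes the factor two, the $\log n$ and $1/\sigma^2$ terms, and the condition on $n$. Competitors may have random widths. By Theorem 4.1, the order of the remaining excess cannot be improved.

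**Remark 4.4.** On $[0,1]$, the interval of Ming et al. (2026a) and Gaffke's equal-tailed interval both lie in $B_n(\log(2/\alpha))\subset B_n(t)$; see Ming et al. (2026b, equation (6)). So part (a) gives both of them the same guarantee, uniformly in $n$ and $P$.

*Proof outline of Theorem 4.2.* A change of measure shows that any valid $C$ satisfies $\mathbb P(m\in B_n(s)\setminus C)\le\alpha e^s$ at every interior point $m$. We integrate this over a convex body adapted to $P$. For $s=L-O(d\log(eL/d))$, it follows that $C$ typically covers all but a fraction $(d/L)^d$ of the volume of $B_n(s)$. By convexity, $C$ then has nearly the diameter of $B_n(s)$, and hence nearly that of $B_n(t)$. This gives (a). Part (b) follows by comparing $\mathbb E\widehat r$ with Theorem 3.1. Appendix E has the details. ∎

## 5 Discussion and open questions

**Constants.** The constants in our proofs are large. On $[0,1]$ we do not propose $C_n^{\rm bet}$ as a practical replacement for Gaffke's interval; our contribution there is the uniform guarantee and its converse. We have not determined the sharp constant multiplying $\psi$.

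**Other norms.** When $d\le L$, the single set $B_n(t)$ is near-optimal in all norms. When $d>L$, our results concern only the Euclidean norm.

**Confidence sequences.** Proposition 2.4 uses i.i.d. sampling and a fixed $n$. We do not address the effective width of confidence sequences, on which see Orabona (2026).

## 6 Conclusion

For bounded i.i.d. data, the worst-case relative cost in expected width of not knowing the distribution has order $\psi(d/\log(1/\alpha))$. A betting set, intersected with an empirical Bernstein ball in high dimension, pays no more than this at any sample size. Inverse information projections give the correct order of the optimal width when $d\lesssim\log(1/\alpha)$. In higher dimension they must be supplemented by the term $\omega$ of Theorem 3.1.

## References

- Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.
- Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
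- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Brown, L., Casella, G. and Hwang, J. (1995). Optimal confidence sets, bioequivalence, and the limaçon of Pascal. *JASA* 90.
- Cai, T. and Low, M. (2006). Adaptive confidence balls. *Ann. Statist.* 34.
- Chugg, B., Wang, H. and Ramdas, A. (2023). Time-uniform confidence spheres for means of random vectors. arXiv:2311.08168.
- Deep, V., Bassamboo, A. and Juneja, S. (2025). Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.
- Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14.
- Guerra, F. and Toninelli, F. (2002). Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. *J. Math. Phys.* 43.
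- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Martinez-Taboada, D. and Ramdas, A. (2024). Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026a). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026b). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
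- Orabona, F. (2026). Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821.
- Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory* 70.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Pratt, J. (1961). Length of confidence intervals. *JASA* 56.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rogers, C. and Shephard, G. (1957). The difference body of a convex body. *Arch. Math.* 8.
- Ryu, J. and Wornell, G. (2024). Gambling-based confidence sequences for bounded random vectors. arXiv:2402.03683.
- Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547.
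- Su, Z.-Y. (2027). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.

## Appendix A. Additional background

The first fact follows from Bernstein's inequality and the sub-Gaussian lower tail of nonnegative variables (Boucheron et al., 2013, Chapter 2).

**Fact A.1.** Let $\xi_i$ be i.i.d. with $|\xi_i|\le b$ and $\mathbb E\xi_i^2=s^2$. For each choice of sign, with probability at least $1-e^{-y}$,
$$\pm\Bigl(\bigl(\tfrac1n\textstyle\sum_i\xi_i^2\bigr)^{1/2}-s\Bigr)\le b\sqrt{2y/n}.$$
If $\mathbb E\xi_i=0$, the same is true of $\pm\frac1n\sum_i\xi_i\le s\sqrt{2y/n}+by/n$.

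**Fact A.2 (from Bousquet's inequality; Boucheron et al., 2013, Theorem 12.5).** With probability at least $1-e^{-y}$,
$$\|\widehat\mu-\mu\|\le2\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{2y\|\Sigma\|/n}+4Dy/(3n).$$

**Fact A.3 (Tropp, 2015, Theorem 5.1.1).** If $S$ is a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, then $\mathbb E\|S\|\le2\|\mathbb ES\|+b\log p$.

**Fact A.4 (Poincaré and Maurey–Pisier inequalities; Pisier, 1986).** Let $\theta,\xi$ be independent $\mathcal N(0,s^2I_d)$ vectors. Let $F$ be smooth and Lipschitz, with $\mathbb EF(\theta)=0$. Then $\mathbb EF(\theta)^2\le s^2\mathbb E\|\nabla F(\theta)\|^2$ and $\mathbb Ee^{F(\theta)}\le\mathbb Ee^{(\pi/2)\langle\nabla F(\theta),\xi\rangle}$.

**Fact A.5.** A convex body $S\subset\mathbb R^d$ satisfies $\operatorname{vol}(S-S)\le4^d\operatorname{vol}(S)$ (Rogers and Shephard, 1957). A set of Euclidean diameter $2r$ has at most the volume of a ball of radius $r$ (the isodiametric inequality). Its standard Gaussian measure is therefore at most that of the centered ball of radius $r$.

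## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 2.1

(a) Let $Y=h-\mathbb E_Ph\le b$ and $\Delta=\mathbb E_QY$. For $0<\lambda<1/b$, the variational formula for relative entropy gives
$$\tau\ge\mathbb E_P\log(1-\lambda Y)-\log(1-\lambda\Delta)\ge\lambda\Delta-\frac{\lambda^2\operatorname{Var}_Ph}{2(1-\lambda b)}.$$
With $1/\lambda=b+x$, this reads $\Delta\le b\tau+\tau x+\operatorname{Var}_Ph/(2x)$. Take the infimum over $x>0$.

(b) The laws $Q=e^{-\tau}P+(1-e^{-\tau})\delta_x$, for $x\in\mathcal X$, satisfy $\mathrm{KL}(P,Q)\le\tau$. They give width at least $\frac35\tau D_u$, which suffices if $\sigma_u\le2\sqrt\tau D_u$.

Otherwise $g=\sqrt\tau\langle u,X-\mu\rangle/\sigma_u$ satisfies $|g|\le1/2$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the laws $Q=(1\pm g)P$ satisfy $\mathrm{KL}(P,Q)\le\tau$. They give width at least $2\sqrt\tau\sigma_u\ge\sqrt\tau\sigma_u+\tau D_u$.

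(c) By convexity of $\mathrm{KL}(P,\cdot)$, we have $\mu+(\tau/\tau')(M(P,\tau')-\mu)\subset M(P,\tau)$. ∎

### B.2 Proof of Lemma 2.2

The set $\Lambda_m$ is compact, and the objective is upper semicontinuous and vanishes at $0$. So a maximizer $f$ exists, and $f>0$ almost surely. For any other payoff $g$ and $0<s<1$, optimality gives $s^{-1}\mathbb E_P\log(1-s+sg/f)\le0$. Letting $s\downarrow0$ gives $\mathbb E_P[g/f]\le1$, by monotone convergence. By scaling,
$$\mathbb E_P[g/f]\le g(m)\quad\text{for every affine }g\text{ that is nonnegative on }\mathcal X.$$

Taking $g=1$ shows that $d\nu=dP/f$ has mass $1-\kappa$ with $\kappa\ge0$. Let $h$ be the support function of $\mathcal X$. Taking $g(x)=h(u)-\langle u,x\rangle$ gives $\langle u,m-\int x\,d\nu\rangle\le\kappa h(u)$ for all $u$. Hence $m-\int x\,d\nu=\kappa x_0$ for some $x_0\in\mathcal X$.

The law $Q=\nu+\kappa\delta_{x_0}$ has mean $m$ and satisfies $dQ\ge dP/f$, so $\mathrm{KL}(P,Q)\le\mathbb E_P\log f$. Conversely, every $Q'$ with mean $m$ satisfies $\mathrm{KL}(P,Q')\ge\mathbb E_P\log f-\log\mathbb E_{Q'}f=\mathbb E_P\log f$. ∎

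### B.3 Proof of Proposition 2.4

**Step 1: Reduction.** We first treat $B_n(t)$. Replacing $\mathcal X$ by the convex hull of the support of $P$ can only increase $\mathrm{KL}_{\inf}(\widehat P_n,\mu)$. This hull has some dimension $k\le d$ and contains $\mu$ in its relative interior. The case $k=0$ is trivial. Otherwise we work in its affine hull, where $\Lambda=\Lambda_\mu$ is a convex body in $\mathbb R^k$.

Let $W(\lambda)=\prod_i(1+\langle\lambda,X_i-\mu\rangle)$, and let $\widehat W=W(\widehat\lambda)$ be its maximum over $\Lambda$. By Lemma 2.2, it suffices to show that $\mathbb P(\log\widehat W>t)\le\alpha/2$.

**Step 2: A mixing distribution.** The function $\varphi(\lambda)=\mathbb EW(\lambda)^{1-\epsilon}$ is the $n$th power of a concave function, and $0<\varphi\le\varphi(0)=1$. Let $Z=\int_\Lambda\varphi$ and $d\nu=\varphi\,d\lambda/Z$.

We use the standard entropy bound for log-concave densities. For $0<s<1$ we have $\varphi(\lambda)^s\le\varphi(s\lambda)$, so $\int\varphi^{s-1}d\nu\le s^{-k}$. Applying Jensen's inequality and letting $s\uparrow1$ gives
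$$\int-\log\varphi\,d\nu\le k.\tag{1}$$

**Step 3: Two moments.** Put $\beta=\epsilon(1-\epsilon)$ and
$$V_1=\frac1Z\int_\Lambda W(\lambda)^{1-\epsilon}d\lambda,\qquad V_2=\exp\Bigl(-\int\log W(\lambda/2)\,d\nu(\lambda)\Bigr).$$
Then $\mathbb EV_1=1$. For $y\ge-1$,
$$\frac1{1+y/2}-1+\frac y2=\frac{y^2}{4+2y}\le\frac{1+(1-\epsilon)y-(1+y)^{1-\epsilon}}{\beta}.$$
For $y\le0$, this holds because $y^2/2$ lies between the two sides. For $y\ge0$, compare second derivatives: $\frac12(1+y/2)^{-3}\le(1+y)^{-1-\epsilon}$.

Taking $y=\langle\lambda,X-\mu\rangle$ gives
$$\mathbb E(1+y/2)^{-1}\le1+\frac{1-\varphi(\lambda)^{1/n}}{\beta}\le1-\frac{\log\varphi(\lambda)}{n\beta}.$$
The variable $V_2$ is a product of $n$ i.i.d. factors. Jensen's inequality for each factor, together with (1), yields $\mathbb EV_2\le(1+k/(n\beta))^n\le e^{k/\beta}$.

**Step 4: Coverage of $B_n(t)$.** As in Blum and Kalai (1999), restrict the integral in $V_1$ to a small copy of $\Lambda$ near the maximizer, namely $(1-\epsilon)\widehat\lambda+(\epsilon/2)\Lambda\subset\Lambda$. Log-concavity of $W$, the bound $\varphi\le1$ and Jensen's inequality give
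$$V_1\ge(\epsilon/2)^k\,\widehat W^{(1-\epsilon)^2}\int W(\lambda/2)^\beta d\nu\ge(\epsilon/2)^k\,\widehat W^{(1-\epsilon)^2}V_2^{-\beta}.$$
By Hölder's inequality, $\mathbb E(V_1V_2^\beta)^{1/(1+\beta)}\le e^{k/(1+\beta)}$. So, by Markov's inequality, with probability at least $1-\alpha/2$,
$$(1-\epsilon)^2\log\widehat W\le(1+\beta)\log(2/\alpha)+k\log(2e/\epsilon)\le(1-\epsilon)^2t.$$

**Step 5: Coverage of the ball.** Let $\Delta=\|\widehat\mu-\mu\|\le D$. Apply Fact A.1 to $\|X_i-\mu\|$ and to $\langle u,X_i-\mu\rangle$, where $u$ is a top unit eigenvector of $\Sigma$. Outside an event of probability $2e^{-\ell}$, both $\sqrt{\operatorname{tr}\Sigma}$ and $\sqrt{\|\Sigma\|}$ exceed their empirical versions by at most $\Delta+D\sqrt{2\ell/n}$.

Combine this with Fact A.2, using $\ell\ge2$. With probability at least $1-3e^{-\ell}=1-\alpha/2$,
$$\Delta\le2\sqrt{\frac{\operatorname{tr}\widehat\Sigma}{n}}+\sqrt{\frac{2\ell\|\widehat\Sigma\|}{n}}+\Delta\sqrt{\frac{8\ell}{n}}+\frac{16D\ell}{3n}.$$
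Since $\Delta\sqrt{8\ell/n}\le\Delta/2+4D\ell/n$, this implies $\Delta\le\widehat r$. ∎

## Appendix C. Proof of the oracle width (Theorem 3.1)

### C.1 Two lemmas

**Lemma C.1.** Fix any norm. Let $\overline Q$ be a mixture of laws $Q^n$ whose means are at distance at least $\rho$ from $\mu$. If $\mathrm{KL}(P^n,\overline Q)\le L/10$, then $w^*(n,P,\alpha)\ge\rho/4$.

*Proof.* For a valid $C$, the event $A=\{\mu\in C,\ |C|<\rho\}$ has $\overline Q(A)\le\alpha$. If $P^n(A)\ge1/2$, data processing gives
$$\mathrm{KL}(P^n,\overline Q)\ge-\tfrac12\log(4\alpha(1-\alpha))>L/10,$$
because $4\alpha^{4/5}(1-\alpha)<1$ for $\alpha\le1/4$. So $P^n(A)<1/2$, and $P^n(|C|\ge\rho)\ge1/2-\alpha\ge1/4$. ∎

Here and in Appendix E, we put
$$\tau=\min\{1,L/n\},\qquad N(u)=\sqrt\tau\sigma_u+\tau D_u,\qquad r=\sup_{\|u\|_*\le1}N(u),$$
where $\|\cdot\|_*$ is the dual norm. By Lemma 2.1(b), $M(P,\tau/10)$ has diameter at least $r/50$. It therefore contains a point at distance at least $r/100$ from $\mu$. Lemma C.1 gives, in every norm,
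$$w^*(n,P,\alpha)\ge r/400.\tag{2}$$

The quantity $\Psi$ in the next lemma is that of the second-moment method (Ingster and Suslina, 2003). The proof adapts the replica coupling of Guerra and Toninelli (2002).

**Lemma C.2.** Let $Q_\theta=(1+g_\theta)P$, where $\mathbb E_Pg_\theta=0$ and $|g_\theta|\le1/2$. Let $\Pi$ be a prior, and set $R(\theta,\theta')=\mathbb E_P[g_\theta g_{\theta'}]$ and $\Psi=\log\int e^{2nR}d\Pi^{\otimes2}$. Then
$$\mathrm{KL}\Bigl(P^n,\int Q_\theta^n\,d\Pi\Bigr)\le4\Psi.$$

*Proof.* Let $W_j(\theta)=\prod_{i\le j}(1+g_\theta(X_i))$, $Z_j=\int W_j\,d\Pi$ and $d\Pi_j=W_j\,d\Pi/Z_j$. Put $\Delta_j=-\mathbb E_P\log Z_j$, so that the divergence to be bounded is $\Delta_n$.

We have $Z_{j+1}/Z_j=1+\int g_\theta(X_{j+1})\,d\Pi_j$. The inequality $-\log(1+y)\le-y+y^2$ then gives
$$\Delta_{j+1}-\Delta_j\le\mathbb E_P\int R\,d\Pi_j^{\otimes2}.$$
For $j<n$, two applications of Jensen's inequality give
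$$n\,\mathbb E_P\int R\,d\Pi_j^{\otimes2}\le\mathbb E_P\log\int e^{nR}d\Pi_j^{\otimes2}\le\log\int e^{nR}(1+R)^jd\Pi^{\otimes2}+2\Delta_j.$$
The last logarithm is at most $\frac{n+j}{2n}\Psi\le\Psi$. Here $\Psi\ge0$, because $\int R\,d\Pi^{\otimes2}\ge0$. Therefore $\Delta_{j+1}+\Psi/2\le(1+2/n)(\Delta_j+\Psi/2)$. Since $\Delta_0=0$, we obtain $\Delta_n\le e^2\Psi/2\le4\Psi$. ∎

### C.2 Lower bound

If $n\le L$, then $r\ge D$. If $n>L$, then $r\ge\max\{\sqrt{L\|\Sigma\|/n},DL/n\}$. By (2), it remains to prove $w^*\ge c\omega$ when $\omega$ is at least this maximum.

**Step 1: The perturbations.** Let $a\le1/5$ be a small constant, and set $s=a\sqrt L/(n\omega)$. Then
$$sD\le a,\qquad ns^2\|\Sigma\|\le a^2,\qquad n^2s^4\|\Sigma\|_F^2=a^4L,\qquad v:=s\|\Sigma\|_F=a\omega.\tag{3}$$
Let $Y=X-\mu$, $\phi(y)=\frac14\sin4y$ and $\theta\sim\mathcal N(0,s^2I_d)$. Define $g_\theta=\phi(\langle\theta,Y\rangle)-\mathbb E_P\phi(\langle\theta,Y\rangle)$. This function is odd in $\theta$ and is bounded by $1/2$.

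We use the following observation twice. If a matrix $H$ satisfies $|u^\top Hu'|\le\sigma_u\sigma_{u'}$ for all $u,u'$, then $H=\Sigma^{1/2}O\Sigma^{1/2}$ with $\|O\|\le1$. Hence
$$\|H\|\le\|\Sigma\|,\qquad\|H\|_F\le\|\Sigma\|_F.\tag{4}$$

**Step 2: The means move.** The mean of $Q_\theta$ is $\mu+b(\theta)$, where $b(\theta)=\mathbb E_P[Y\phi(\langle\theta,Y\rangle)]$. Since $|\phi'|\le1$, the Jacobian of $b$ satisfies (4). Fact A.4 then gives $\mathbb E\|b(\theta)\|^2\le v^2$. Gaussian integration by parts gives
$$\mathbb E\langle b(\theta),\Sigma\theta\rangle=s^2\,\mathbb E_P\bigl[Y^\top\Sigma Y\,e^{-8s^2\|Y\|^2}\bigr]\ge\tfrac23v^2.$$
Let $p$ be the probability of the symmetric set $\Theta=\{\theta:\|b(\theta)\|\ge v/3\}$. We have $\mathbb E\|\Sigma\theta\|^2=v^2$ and $\mathbb E\|\Sigma\theta\|^4\le3v^4$. Splitting according to $\Theta$ and using Hölder's inequality gives $\frac23v^2\le\frac13v^2+(3p)^{1/4}v^2$. Thus $p\ge3^{-5}$.

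**Step 3: The mixture is close to $P^n$.** The function $R$ is odd in each argument. Its matrix $H$ of mixed second derivatives is the cross-covariance of $\phi'(\langle\theta,Y\rangle)Y$ and $\phi'(\langle\theta',Y\rangle)Y$, so it satisfies (4). Let $h_j$ be its singular values, and let $\gamma=\pi^2ns^2/2$. Applying Fact A.4 first in $\theta$ and then in $\theta'$,
$$\mathbb Ee^{2nR(\theta,\theta')}\le\mathbb E\exp\bigl(\tfrac{\pi^2}2n\,\xi^\top H\xi'\bigr)=\mathbb E\prod_j(1-\gamma^2h_j^2)^{-1/2}\le e^{25a^4L}.$$
Here $\theta,\theta',\xi,\xi'$ are i.i.d. The last step uses (3), which gives $\gamma h_j\le5a^2\le1/2$ and $\gamma^2\sum_jh_j^2\le25a^4L$.

Let $\Pi$ be the law of $\theta$ conditioned on $\Theta$. By symmetry and Bernoulli's inequality,
$$\int e^{2nR}d\Pi^{\otimes2}=\int\cosh(2nR)\,d\Pi^{\otimes2}\le1+p^{-2}(e^{25a^4L}-1)\le e^{25a^4L/p^2}.$$
Choose $a$ so that $100\cdot3^{10}a^4\le1/10$. Lemmas C.2 and C.1 then give $w^*\ge a\omega/12$. ∎

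### C.3 Upper bound

The set $\mathcal X$ is valid, so $w^*\le D$, and we may assume $n>L$. Let $k=\lfloor n/2\rfloor\ge n/3$. For $i\le k$, put $Y_i=X_i-\mu_P$ and $Y_i'=X_{k+i}-\mu_P$. Let $\overline Y,\overline Y'$ be the two averages, let $S=\frac1k\sum_iY_iY_i^\top$, and define $S'$ likewise. The oracle reports the closed ball with center $\mu_P$ and radius $11\sqrt U$, where
$$U=|\langle\overline Y,\overline Y'\rangle|+\frac{\sqrt{L\operatorname{tr}(SS')}}{k}+\frac{L(\|S\|+\|S'\|)}{k}+\frac{D^2L^2}{k^2}.$$

**Step 1: Validity.** Let the data have law $Q$, with $\delta=\mu_Q-\mu_P\ne0$, and put $a=\|\delta\|^2/121$. The ball misses $\mu_Q$ on the event $A=\{U<a\}$. Suppose that $Q^{2k}(A)>\alpha$, and let $\mathbb E_A$ denote expectation conditionally on $A$. Under this conditional law each half of the sample is exchangeable. The mutual information between the halves is at most $-\log Q^{2k}(A)\le L$.

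We use the conditioning device of Raghavendra and Tan (2012). By the chain rule, this mutual information is the sum, over $i,j\le k$, of the mutual informations of $Y_i$ and $Y_j'$ given $\mathcal F=\sigma(Y_{<i},Y'_{<j})$. Fix $i,j\le\lceil k/2\rceil$ whose term is at most $4L/k^2$. Let $\nu$ be the law of $(Y_i,Y_j')$ given $A$ and $\mathcal F$. Denote its marginals by $\nu_1,\nu_2$ and their means by $m_1,m_2$.

Apply Lemma 2.1(a) to $\nu$ and $\nu_1\otimes\nu_2$, with $h(y,y')=\langle y,y'\rangle$, and take expectations. Exchangeability and the Cauchy–Schwarz inequality give
$$\mathbb E_A\langle m_1,m_2\rangle\le\mathbb E_A\langle\overline Y,\overline Y'\rangle+\frac{\sqrt{8L\,\mathbb E_A\operatorname{tr}(SS')}}{k}+\frac{8D^2L}{k^2}\le12a.$$

Next let $\xi=-\log Q^{2k}(A\mid\mathcal F)\ge0$. Then $\mathbb E_Ae^\xi\le e^L$, so $\mathbb E_A\xi\le L$ and $\mathbb E_A\xi^2\le L^2+2L+2\le4L^2$. Given $A$ and $\mathcal F$, the variables $Y_i,\dots,Y_k$ number at least $k/2$ and all have law $\nu_1$. This has two consequences:

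- By superadditivity of relative entropy with respect to a product measure, the divergence of $\nu_1$ from the $Q$-law of $Y_1$ is at most $2\xi/k$.
- The second-moment matrix of $\nu_1$ has norm at most $2\sup_A\|S\|\le2ak/L$.

Lemma 2.1(a), applied in every direction, now gives
$$\mathbb E_A\|m_1-\delta\|^2\le\mathbb E_A\Bigl[\frac{16a\xi}{L}+\frac{8D^2\xi^2}{k^2}\Bigr]\le48a.$$
The same bound holds for $m_2$. Finally,
$$\|\delta\|^2\le\|\delta\|^2+\|m_1+m_2-\delta\|^2=2\langle m_1,m_2\rangle+\|m_1-\delta\|^2+\|m_2-\delta\|^2.$$
Taking expectations gives $121a\le120a$, a contradiction.

**Step 2: Expected width.** Under $P$, we have $\mathbb E|\langle\overline Y,\overline Y'\rangle|\le\|\Sigma\|_F/k$ and $\mathbb E\operatorname{tr}(SS')=\|\Sigma\|_F^2$. It remains to bound $\mathbb E\|S\|$.

Let $b=D^2/k$ and $y=\|\Sigma\|_F/b$. Split $\mathbb R^d$ into the span of the eigenvectors of $\Sigma$ with eigenvalues above $b$, and its orthogonal complement. Then $\|S\|\le\|S_1\|+\|S_2\|$, where $S_1,S_2$ are the diagonal blocks. The first space has dimension at most $y^2$, so Fact A.3 gives
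$$\mathbb E\|S_1\|\le2\|\Sigma\|+b\log(1+y^2)\le2\|\Sigma\|+4b\sqrt y.$$

Let $G$ be the Gram matrix of the projections of the $Y_i$ on the second space, with its diagonal set to zero. Then $\|S_2\|\le b+\|G\|/k$. Counting closed walks with four, three and two distinct indices gives
$$\mathbb E\operatorname{tr}G^4\le(k^4b^2+2k^3D^2b+k^2D^4)\|\Sigma\|_F^2=4k^4b^4y^2.$$
So $\mathbb E\|S_2\|\le b+b\sqrt{2y}$. Since $2b\sqrt y\le b\sqrt L+\|\Sigma\|_F/\sqrt L$, we obtain
$$\mathbb EU\le K\bigl(L\|\Sigma\|/n+D^2L^2/n^2+\omega^2\bigr).$$
The upper bound follows from $w^*\le22\sqrt{\mathbb EU}$. ∎

## Appendix D. Proof of the ratio lower bound (Theorem 4.1)

In this appendix, $L$ exceeds a large universal constant. We let $n\to\infty$ with $\mathcal X$ and $\alpha$ fixed.

### D.1 Dimension at least two

Translate $\mathcal X$ so that it contains a cube $[-\sigma,\sigma]^d$, and fix $\varepsilon\in(0,1)$. For $m\in[-\varepsilon\sigma,\varepsilon\sigma]^d$, let $P_m$ be the product law on $\{\pm\sigma\}^d$ with mean $m$. Its covariance $\Sigma_m$ lies between $\sigma_-^2I_d$ and $\sigma^2I_d$, where $\sigma_-^2=(1-\varepsilon^2)\sigma^2$.

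Let $\overline F(x)=\mathbb P(\chi^2_d>x^2)$ for $x\ge0$. Define $q$ by $\overline F(q)=\alpha$, and let $z$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. Since $\inf_d\mathbb P(\chi_d^2>d)>0$, we have $q^2\ge d$.

**Step 1: Any method.** Draw $m$ uniformly from its cube. By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) and dominated convergence, the expected total variation distance between the posterior and $\mathcal N(\widehat\mu,\Sigma_m/n)$ tends to zero. Fact A.5 then gives, uniformly over valid $C$,
$$\alpha\ge\mathbb P(m\notin C)\ge\mathbb E\,\overline F\bigl(\sqrt n|C|/(2\sigma_-)\bigr)-o(1).$$
The function $\overline F$ is log-concave, because the chi density is. So, for $x\le q$, we have $\overline F(x)\ge\alpha^{x/q}\ge\alpha L(1-x/q)$. The resulting linear bound is trivial for $x>q$. Consequently,
$$\sup_m\sqrt n\,\mathbb E_{P_m}|C|\ge2\sigma_-q(1-1/L)-o(1).\tag{5}$$

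**Step 2: Large dimension.** For $d\ge L$, combining (5) with Theorem 3.1 gives $\liminf_n\mathcal R_n\ge c_1(d/L)^{1/4}$, with $c_1$ universal. Fix $A\ge1$ such that $c_1A^{1/4}\ge2$. This proves the theorem for $d\ge AL$.

**Step 3: A sharper oracle.** The following set is a spherical enlargement of the limaçon of Brown, Casella and Hwang (1995). If $\|\widehat\Sigma\|>(1+\varepsilon)\sigma^2$, report $\mathcal X$. Otherwise report the ball with center $\widehat\mu$ and squared radius
$$\|\widehat\mu-m\|^2+(1+\varepsilon)^4\sigma^2z^2/n.$$

To check validity, let the data have law $Q$. If $\|\Sigma_Q\|>(1+\varepsilon)^2\sigma^2$, Fact A.1 shows that $\mathcal X$ is reported with probability tending to one, uniformly in $Q$. Otherwise write $m-\mu_Q=bu$, with $b\ge0$ and $\|u\|=1$, and let $g=\langle u,\widehat\mu-\mu_Q\rangle$. Then
$$\|\widehat\mu-\mu_Q\|^2-\|\widehat\mu-m\|^2=2bg-b^2\le(g_+)^2.$$
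So a miss requires $\sqrt n\,g>(1+\varepsilon)^2\sigma z$. This has probability at most $\mathbb P(\mathcal N(0,1)>(1+\varepsilon)z)+o(1)$, uniformly in $Q$ and $m$. Indeed, use Chebyshev's inequality if $\operatorname{Var}_Q\langle u,X\rangle\le n^{-1/4}$, and the Berry–Esseen theorem otherwise. The set is therefore valid for all large $n$.

Under $P_m$, the probability of reporting $\mathcal X$ is exponentially small in $n$. So, uniformly in $m$,
$$\sqrt n\,w^*(n,P_m,\alpha)\le2\sigma\sqrt{d+(1+\varepsilon)^4z^2}+o(1).$$
Combining this with (5) and letting $\varepsilon\downarrow0$ gives
$$\liminf_n\mathcal R_n^2\ge(1-2/L)\,\frac{q^2}{d+z^2}.\tag{6}$$

**Step 4: Comparing the quantiles.** Let $2\le d\le AL$. For $a\ge1$, a Gamma$(a)$ variable exceeds $y$ with probability at least $y^{a-1}e^{-y}/\Gamma(a)$. Also $\log\Gamma(a)\le(a-\frac12)\log a-a+1$. Taking $a=d/2$ and $y=q^2/2$ gives
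$$q^2\ge2L+d+(d-2)\log(q^2/d)-\log(d/2)-2.$$
In particular, $q^2\ge L+d$. Mills' ratio gives $z^2\le2L-\log L$. With $h=d\log(1+L/d)$, we obtain
$$q^2-d-z^2\ge(d-2)\log(1+L/d)+\log(2L/d)-2\ge h/2-K.$$
Now $\log(1+L)\le h\le L$ and $d+z^2\le(A+2)L$. So (6) yields $\liminf_n\mathcal R_n\ge1+ch/L$. Finally, $h/L\ge c\,\psi(d/L)$ for $d\le AL$. ∎

### D.2 Dimension one

We may take $\mathcal X=[0,1]$. Let $P_{\theta,\eta}$ put mass $\theta/n$ at $1$, mass $\eta/n$ at $1/2$, and the rest at $0$. Let $I$ and $J$ count the observations equal to $1$ and to $1/2$. Write $p_\lambda(i)=e^{-\lambda}\lambda^i/i!$, and set
$$v=\sqrt L,\qquad b=L^{1/4}\log L,\qquad x_0=L+v\log2.$$
We use the distributions $P_{\kappa,v}$, with $\kappa$ uniform on $[1,L^{1/5}]$. Let $\overline p=\mathbb E_\kappa p_\kappa$.

Let $\mathcal E$ be the event that all observations lie in $\{0,\frac12,1\}$, that $I\le2L^{1/5}$, and that $|J-v|\le b$. By Bernstein's inequality, $P^n_{\kappa,v}(\mathcal E^c)\le L^{-10}$. For $\pi=p_\kappa$ or $\pi=\overline p$, define
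$$Z_\pi=L+I\log L+J\log2-\log\bigl(I!\,\pi(I)\bigr).$$
On $\mathcal E$, we have $|Z_\pi-x_0|\le b\log2+KL^{1/5}\log L\le4b/5$.

**Step 1: The oracle for $P_{\kappa,v}$.** On $\mathcal E$, report $[0,U/n]$, where $U=U(I,J)=Z_{p_\kappa}-\frac14\log L+3$. On $\mathcal E^c$, report $B_n(t)$, which contributes at most $\alpha/2$ to the error probability.

Let $Q$ put mass $\theta/n$ at $1$, mass $\eta/n$ at $1/2$, and mass $\gamma/n$ on the rest of $(0,1)$. Then $n\mu_Q\le x:=\theta+\eta/2+\gamma$. For $(i,j)$ allowed by $\mathcal E$ and large $n$, uniformly in $Q$,
$$Q^n(\mathcal E,I=i,J=j)=e^{-\gamma}p_\theta(i)p_\eta(j)\frac{p_{n-\theta-\eta-\gamma}(n-i-j)}{p_n(n)}\le2e^{-x}\frac{x^i}{i!}\,2^jL^{-1/4}.$$
Here we used $p_\eta(j)=e^{-\eta/2}2^jp_{\eta/2}(j)$ and $\sup_\lambda p_\lambda(j)\le(2\pi j)^{-1/2}$.

Fix $i$, and let $j^*$ be the largest allowed $j$ with $U(i,j)<x$, if there is one. Write $U^*=U(i,j^*)=L+O(\sqrt L)$. Then $e^{-x}x^i\le e^{-U^*}(U^*)^i\le2e^{-U^*}L^i$. Summing over allowed $j\le j^*$ bounds the probability of a miss on $\mathcal E\cap\{I=i\}$ by
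$$8e^{-U^*}\frac{L^i}{i!}2^{j^*}L^{-1/4}=8e^{-3}\alpha\,p_\kappa(i).$$
The sum over $i$ is at most $\alpha/2$, so the oracle is valid.

Under $P_{\kappa,v}$, Lemma 2.1(a) gives $n|B_n(t)|\le2\sqrt{2t(I+J)}+2t$, with $t\le KL$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $KL^{-4}$ to $n$ times the expected width. Hence
$$n\,w^*(n,P_{\kappa,v},\alpha)\le\mathbb E_{P_{\kappa,v}}[Z_{p_\kappa}\mathbf 1_{\mathcal E}]-\tfrac14\log L+4\le2L.\tag{7}$$

**Step 2: Any method.** Let $C$ be valid. Passing to its convex hull, we may assume that it is an interval. In this step and the next, $\mathbb P$ and $\mathbb E$ average over $\kappa$ as well as the data. Write $Z=Z_{\overline p}$.

For $|x-x_0|\le b$, the law $P_{x-v,2v}$ has mean $x/n$. On $\mathcal E$, the likelihood ratio of $P_{x-v,2v}^n$ to the mixture converges uniformly, as $n\to\infty$, to
$$\frac{p_{x-v}(I)\,p_{2v}(J)}{\overline p(I)\,p_v(J)}=\alpha e^{Z-x}\Bigl(\frac{x-v}{L}\Bigr)^I\ge\tfrac23\alpha e^{Z-x}.$$
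So, for large $n$ and all $s$, validity implies
$$\mathbb P(\mathcal E,\ x/n\notin C,\ x\le Z-s)\le2e^{-s}.\tag{8}$$

Taking $x=x_0-b$ and $s=b/5$ gives $\mathbb P(\mathcal E,\ (x_0-b)/n\notin C)\le2e^{-b/5}$. On $\mathcal E$, the likelihood ratio of $P^n_{1/2,1}$ is at least $e^{-K\sqrt L\log L}\ge e^{-L/2}$. So $\mathbb P(\mathcal E,\ 1/n\notin C)\le e^{-L/2}$.

Since $C$ is an interval, these two bounds control all $x\in[1,x_0-b]$. For larger $x$, use (8) with $s=\log b$. This gives
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\int_1^{Z-\log b}\mathbf 1\{x/n\notin C\}\,dx\Bigr]\le2L(2e^{-b/5}+e^{-L/2})+4\le5.$$
Therefore
$$n\,\mathbb E|C|\ge\mathbb E[Z\mathbf 1_{\mathcal E}]-\tfrac14\log L-\log\log L-6.\tag{9}$$

**Step 3: The gap.** We have $Z-Z_{p_\kappa}=\log(p_\kappa(I)/\overline p(I))$. Since $\int_0^\infty p_\kappa(i)\,d\kappa=1$, we have $\overline p\le1/(L^{1/5}-1)$. The entropy of $p_\kappa$ is at most $\frac12\log\kappa+K\le\frac1{10}\log L+K$. By the Poisson limit, for large $n$,
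$$\mathbb E[(Z-Z_{p_\kappa})\mathbf 1_{\mathcal E}]\ge\tfrac1{10}\log L-K.$$
Subtract the average of (7) from (9). For some $\kappa$, we obtain $n(\mathbb E_{P_{\kappa,v}}|C|-w^*)\ge\frac1{20}\log L$, while $nw^*\le2L$. Thus $\mathcal R_n\ge1+\log L/(40L)$ for all large $n$. ∎

## Appendix E. Proof of the betting upper bound (Theorem 4.2)

Recall $\tau$, $N$ and $r$ from Appendix C.1. The function $N$ is a norm. Let $T$ be the symmetric convex body with support function $N$, so that $|T|=2r$. Let $\Gamma$ be the smallest $\gamma$ such that $B_n(L)\subset\mu+\gamma T$.

**Step 1: The shape of the betting set.**

**Lemma E.1.** If $d\le L$, then $\mathbb E\Gamma^2\le K$. If $d\le c_0L$, where $c_0=10^{-4}$, then the event
$$\mathcal G=\bigl\{\Gamma\le3,\ \ \operatorname{wd}_u(B_n(L))\ge N(u)/10\text{ for all }u\bigr\}$$
has probability at least $1-e^{-c_0L}$.

*Proof.* If $n\le L$, then $D_u\le N(u)\le2D_u$. In that case $\Gamma\le1$, and $\mathcal G$ always holds by Lemma 2.1(b).

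Suppose that $n>L$, and let $\widehat N$ be the empirical version of $N$. For $x>0$, put $y=x+4d$ and $\zeta=\sqrt{2y/L}+y/L$. Fix $u$ with $N(u)=1$. By Fact A.1, with probability at least $1-4e^{-y}$,
$$|\langle u,\widehat\mu-\mu\rangle|\le\zeta,\qquad|\widehat N(u)-1|\le2\zeta.$$
The second bound uses that recentering from $\mu$ to $\widehat\mu$ changes a root mean square by at most $|\langle u,\widehat\mu-\mu\rangle|$.

Take a union bound over a $\frac14$-net of the unit sphere of $N$, with at most $9^d$ points. With probability at least $1-e^{-x}$, every $u$ on that sphere satisfies
$$|\langle u,\widehat\mu-\mu\rangle|\le\tfrac43\zeta,\qquad\tfrac23-\tfrac83\zeta\le\widehat N(u)\le\tfrac43(1+2\zeta).$$
Lemma 2.1(a), applied to $\widehat P_n$, then gives $\Gamma\le2+6\zeta$. Integrating this tail bound proves the first claim.

For the second claim, take $x=c_0L$. Then $\zeta\le1/16$, so $\Gamma\le3$ and $\widehat N\ge N/2$. Lemma 2.1(b) completes the proof. ∎

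**Step 2: A change of measure.** Let $C$ be valid, and let $m$ be an interior point of $\mathcal X$. Take $f$ and $Q$ from Lemma 2.2. If $m\in B_n(s)$, then $\prod_if(X_i)\le e^s$. Hence
$$\alpha\ge\mathbb P_Q(m\notin C)\ge\mathbb E_P\frac{\mathbf 1\{m\notin C\}}{\prod_if(X_i)}\ge e^{-s}\,\mathbb P_P(m\in B_n(s)\setminus C).\tag{10}$$

**Step 3: From points to diameters.** Suppose that $\eta=d/L\le c_0$, and let
$$s=L-d\log(240/\eta)-2\log(1/\eta).$$
Then $s/L\ge\max\{1/2,\ 1-K\psi(\eta)\}$. On $\mathcal G$, Lemma 2.1(c) gives $B_n(s)-B_n(s)\supset T/20$. So $\operatorname{vol}B_n(s)\ge80^{-d}\operatorname{vol}T$, by Fact A.5. Also $B_n(s)\subset\mu+3T$ on $\mathcal G$. Integrating (10) over this deterministic set gives
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\,\frac{\operatorname{vol}(B_n(s)\setminus C)}{\operatorname{vol}B_n(s)}\Bigr]\le240^d\alpha e^s=\eta^{d+2}.$$
By Markov's inequality, the event
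$$\mathcal H=\mathcal G\cap\{\operatorname{vol}(B_n(s)\setminus C)<\eta^d\operatorname{vol}B_n(s)\}$$
fails with probability at most $\eta^2+e^{-c_0L}\le K\eta^2$. The last inequality uses $\eta\ge1/L$.

For each $x\in B_n(s)$, the set $(1-\eta)x+\eta B_n(s)$ lies in $B_n(s)$ and has relative volume $\eta^d$. On $\mathcal H$, it must meet $C$. So every point of $B_n(s)$ is within distance $\eta|B_n(s)|$ of $C$. Thus, on $\mathcal H$ and in every norm,
$$|C|\ge(1-2\eta)|B_n(s)|\ge(1-2\eta)(s/L)\,|B_n(L)|.\tag{11}$$

**Step 4: Proof of (a).** Still assuming $\eta\le c_0$, Lemma E.1 and the Cauchy–Schwarz inequality give
$$\mathbb E\bigl[|B_n(L)|\mathbf 1_{\mathcal H^c}\bigr]\le2r\sqrt{\mathbb E\Gamma^2\cdot\mathbb P(\mathcal H^c)}\le K\eta r,\qquad\mathbb E|B_n(L)|\ge\frac{r\,\mathbb P(\mathcal G)}{10}\ge\frac r{20}.$$
Take expectations in (11), and then the infimum over $C$. This gives $w^*\ge(1-K\psi(\eta))\,\mathbb E|B_n(L)|$. Hence there is a universal $c_2>0$ such that, for $d/L\le c_2$,
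$$\mathbb E|B_n(L)|\le\bigl(1+K\psi(d/L)\bigr)w^*.\tag{12}$$

For $c_2<d/L\le1$, Lemma E.1 and (2) give $\mathbb E|B_n(L)|\le2r\,\mathbb E\Gamma\le Kw^*$. So (12) holds for all $d\le L$, after enlarging $K$. In this range, Definition 2.3 gives $1\le t/L\le1+K\psi(d/L)$. Finally, $|B_n(t)|\le(t/L)|B_n(L)|$ by Lemma 2.1(c). This proves (a).

**Step 5: Proof of (b).** Let $\widetilde\Sigma=\frac1n\sum_i(X_i-\mu)(X_i-\mu)^\top\succeq\widehat\Sigma$. Then $\mathbb E\operatorname{tr}\widehat\Sigma\le\operatorname{tr}\Sigma$, and
$$\mathbb E\|\widehat\Sigma\|\le\|\Sigma\|+\mathbb E\|\widetilde\Sigma-\Sigma\|_F\le\|\Sigma\|+D\sqrt{\operatorname{tr}\Sigma/n}.$$
Since $\ell\le3L$, Jensen's inequality and the arithmetic–geometric mean inequality give
$$\mathbb E\widehat r\le K\Bigl(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{L\|\Sigma\|/n}+DL/n\Bigr).$$
Now $\sqrt{\operatorname{tr}\Sigma/n}=(d_{\rm eff}/L)^{1/4}\omega$ and $|C_n^{\rm bet}|\le\min\{D,2\widehat r\}$. The lower bound of Theorem 3.1 therefore yields (b).

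The first display of the theorem follows from (a) when $d\le L$, and from (b) when $d>L$. ∎
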